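# Which snapshots should be coupled? Detectability thresholds for spatio-temporal random walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering by spatio-temporal random walks couples the snapshots of a temporal network with freely chosen weights. Weights that reach beyond consecutive snapshots have been proposed as a protection against noise, and we ask whether they allow weaker communities to be found. For independent $d$-regular block-model snapshots with community strength $\theta$ and label persistence $\eta$, we determine the exact detectability threshold of every coupling in terms of a finite matrix of canonical correlations on a tree. No coupling of any number of snapshots succeeds if $(d-1+d\eta^2)\theta^2\le 1$. For persistent communities, this is already the threshold of the union of two snapshots. In periodic time, consecutive coupling has threshold $\sqrt{2d-1}/(d-1+d\eta)$, and every longer coupling whose weights decrease with the lag is strictly worse, for every $\eta$. On a time interval with persistent communities, the unique optimal coupling is consecutive and has tapered weights. Finally, we show that allowing the walker to wait removes the two-snapshot barrier.

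## 1 Introduction

Communities that are invisible in one snapshot of a temporal network may become visible when many snapshots are analyzed together. The gain depends on how the snapshots are combined. Trower, Djurdjevac Conrad and Klus [2] use multi-view canonical correlation analysis of consecutive snapshots. Blašković, Conrad, Klus and Djurdjevac Conrad [1] allow a weight $w_{ts}$ for every pair of snapshots and identify the resulting eigenvalue problem with that of a reversible space–time random walk. They argue that weights extending over several time steps make the method more robust to noise, and they leave the choice of weights open.

In this work, we measure robustness by the weakest planted structure that still appears in the leading eigenvectors. Each coupling then has a threshold, and we ask which coupling has the smallest one.

Thresholds are available for other temporal methods. For long sequences of sparse block models with mean degree $d$, Ghasemian et al. [3] predicted that detection is possible when $d\theta^2>(1-\eta^2)/(1+\eta^2)$. Dall'Amico, Couillet and Tremblay [4] designed a Bethe Hessian for this model, and Taylor et al. [5] quantified the gain from aggregating layers. Sharp results for optimal spectral methods are known in dense block-structured and multi-view spiked models [6, 7]. These works analyze particular operators, whose entries involve one snapshot or view at a time. The operators of [1] contain products of up to $M-1$ of the $M$ snapshots. We compare the members of this family at bounded degree, including a regime in which none of them reaches the Kesten–Stigum bound. We are not aware of an earlier threshold for any of them.

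We use a temporal version of the degree-regular block model of Banks, Mohanty and Raghavendra [8], who found an outlying adjacency eigenvalue above the static Kesten–Stigum bound. Our bound on the number of outliers follows the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [9], which was applied to the static model in [10]. Matrix products for Green functions of finite-range walks on trees appear in Lalley [11], and square-summability bounds at the spectral radius in Hueter and Lalley [12]. The optimal operator for persistent communities turns out to be a rescaled Bethe Hessian [13].

The mechanism behind our results is simple. A path of the walker carries more information about drifting labels when it reverses its direction in time, since it then uses the same snapshot twice. Long-range coupling favors the paths that keep their direction. We obtain three groups of results:

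- (i) We determine the threshold of every coupling (theorem 3.3) and bound it from below, uniformly in the number of snapshots (theorem 3.4).
- (ii) We prove that long-range coupling strictly raises the threshold for drifting communities in periodic time (theorem 4.2). We also find the unique optimal coupling for persistent communities on a time interval (theorem 4.5).
- (iii) We show that a sufficiently lazy walk with consecutive coupling detects persistent communities whenever the aggregated network is above its threshold (theorem 4.7).

Section 2 introduces the model and reduces detection to a question about a tree. Section 3 computes the thresholds, section 4 compares them, and section 5 lists what remains open. The lemmas are proved in appendix A.

## 2 Theoretical background

### 2.1 Spatio-temporal random walks

Let $G_1,\dots,G_M$, with $M\ge2$, be $d$-regular multigraphs on $N$ nodes, where $d\ge3$. Denote their adjacency matrices by $A_t$, with loops counted twice. Put $S_t=A_t/d$, and for $t<s$ put $S_{ts}=S_t\cdots S_{s-1}$ and $S_{st}=S_{ts}^\top$.

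A *coupling* is given by symmetric weights $w_{ts}\ge0$, with $w_{tt}=0$, that form a connected graph on $\{1,\dots,M\}$. It is *consecutive* if $w_{ts}=0$ for $|t-s|\ge2$. Define
$$
r_t=\sum_s w_{ts},\qquad h_{ts}=\frac{w_{ts}}{r_t},\qquad a_{ts}=\frac{w_{ts}}{\sqrt{r_tr_s}},\qquad \pi_t=\frac{r_t}{\sum_s r_s},
$$
and $H=(h_{ts})$. For the uniform initial distribution, the operator of [1] is the block matrix $\mathbf C_H=(h_{ts}S_{ts})$, with zero diagonal blocks. It is stochastic, similar to $(a_{ts}S_{ts})$, and self-adjoint for
$$
\langle f,g\rangle_\nu=\frac1N\sum_t\pi_t\,f_t^\top g_t .
$$
The observables whose segments $f_t$ all have mean zero form an invariant subspace of codimension $M$. Eigenvectors in this subspace are called *spatial*, and the leading ones are used for clustering.

### 2.2 A degree-regular dynamic block model

**Definition 2.1 (Model).** Let $\theta\in(0,1)$ and $\eta\in(0,1]$ be rational. Let $p$ be a rational probability distribution on label histories $\ell\in\{\pm1\}^M$ such that
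$$
\mathbb E_p[\ell_t]=0,\qquad \mathbb E_p[\ell_t\ell_{t+1}]=\eta .
$$
Exactly $p(\ell)N$ nodes receive the history $\ell$, and $\sigma_t\in\{\pm1\}^N$ lists the labels at time $t$. The snapshots are independent. To sample $G_t$, give each node $d$ half-edges and choose a perfect matching uniformly among those with exactly $(1-\theta)dN/4$ pairs joining opposite labels of $\sigma_t$.

For example, labels may flip with probability $(1-\eta)/2$ at each step. The communities are *persistent* if $\eta=1$. We let $N\to\infty$ through the multiples of an integer $N_0$ for which all counts are integral, with everything else fixed.

Write $\sigma=(\sigma_1,\dots,\sigma_M)$. Let $\sigma^{(t)}$ be obtained from $\sigma$ by setting all segments except the $t$th to zero. Let $\Pi_k$ be the $\nu$-orthogonal projection onto the span of the $k$ leading spatial eigenvectors.

**Definition 2.2 (Detection).** The operator *detects* if, for some $c>0$,
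$$
\lim_{k\to\infty}\liminf_{N\to\infty}\mathbb P\big(\|\Pi_k\sigma\|_\nu\ge c\big)=1 .
$$
It *fails* if $\|\Pi_k\sigma^{(t)}\|_\nu\to0$ in probability for every $t$ and every sequence $k=o(N)$.

Detection means that a bounded number of leading eigenvectors contains an informative one. Failure means that no linear combination of $o(N)$ leading eigenvectors has a nonvanishing overlap with the labels of any snapshot.

### 2.3 The space–time tree

Join $(v,t)$ to $(v',t+1)$ by $(A_t)_{vv'}$ edges. Around most vertices, the resulting graph looks like the following tree.

**Definition 2.3 (Space–time tree).** Let $\mathbb T$ be the infinite tree with layers $1,\dots,M$ in which every vertex has $d$ neighbors in each adjacent layer. A path is *monotone* if it moves only forward or only backward in time. For $x$ in layer $t$ and $y$ in layer $s$, put $P(x,y)=a_{ts}d^{-|t-s|}$ if a monotone path joins them, and $P(x,y)=0$ otherwise.

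An interior vertex of a geodesic is *straight* if the geodesic keeps its direction in time there, and a *turn* otherwise. The turns cut the geodesic into monotone *runs*. We write $|x-y|$ for the length of the geodesic from $x$ to $y$, and $\operatorname{st}(x,y)$ for its number of straight vertices. A *branch at $x$* is a component of $\mathbb T\setminus\{x\}$. Layer-preserving automorphisms act transitively on geodesics with a given sequence of layers.

Let $\lambda_0$ be the norm of $P$ on $\ell^2(\mathbb T)$. The Schur test with the weights $\sqrt{r_t}$ gives $\lambda_0\le1$. Since $P$ has nonnegative entries, $\lambda_0$ belongs to its spectrum. For $z\ge\lambda_0$, define the Green function entrywise by
$$
R_z=\sum_{n\ge0}z^{-n-1}P^n .
$$

**Lemma 2.4.** *The entries of $R_z$ are positive, finite and continuous for $z\in[\lambda_0,2]$. There is a constant $C$ such that, on this interval,*
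$$
R_z(x,y)\le C,\qquad R_z(x,y)\le C\,R_z(x',y)
$$
*for all $y$ and all adjacent $x,x'$.*

Fix a vertex $o_t$ in each layer, and set
$$
\chi(z)=\sum_{t=1}^M\sum_{y\in\mathbb T}R_z(o_t,y)\,\theta^{|o_t-y|}\eta^{\operatorname{st}(o_t,y)}\in(0,\infty].\tag{1}
$$

**Lemma 2.5.** *The following statements hold, with weak convergence in probability.*

1. *The eigenvalue distribution of $\mathbf C_H$ converges to a measure $\varrho_0$ whose support has maximum $\lambda_0$.*
2. *For $\xi\in\{\sigma,\sigma^{(1)},\dots,\sigma^{(M)}\}$, the spectral measure of $\mathbf C_H$ at $\xi$ converges to a measure $\varrho_\xi$ with nonnegative moments $m_n(\xi)$. We have $\sum_nm_n(\xi)z^{-n-1}\le\chi(z)$. For $\xi=\sigma$, this sum is also at least a constant times $\chi(z)$.*
3. *For each $\varepsilon>0$, the expected number of eigenvalues above $\lambda_0+\varepsilon$ is bounded in $N$.*

**Lemma 2.6.** *If $\chi(z)=\infty$ for some $z>\lambda_0$, then $\mathbf C_H$ detects. If $(z-\lambda_0)\chi(z)\to0$ as $z\downarrow\lambda_0$, then it fails.*

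**Example 2.7 (Aggregation).** Let $\eta=1$ and $\bar S=\frac1m\sum_{t\le m}S_t$. The proofs of lemmas 2.5 and 2.6 also apply to $\bar S$. There is now one layer, and $P$ is the simple random walk on the regular tree of degree $D=md$. It is classical [14, section 1] that
$$
\lambda_0=\frac{2\sqrt{D-1}}{D},\qquad R_z(x,y)=R_z(x,x)F_z^{|x-y|},\qquad F_z\uparrow(D-1)^{-1/2}\quad(z\downarrow\lambda_0),\tag{2}
$$
with $R_{\lambda_0}$ finite. Thus the union of $m$ snapshots has threshold $\theta=(md-1)^{-1/2}$.

## 3 Detectability thresholds

### 3.1 Canonical correlations on the tree

A long-range walk can jump over a vertex, so its Green function does not factor into scalars along geodesics. It does factor into orthogonal projections along runs.

For $x$ in layer $t$, let $u_{x,i}$ be the uniform distribution on the $d^{|t-i|}$ vertices of layer $i$ joined to $x$ by a monotone path. In particular, $u_{x,t}=\delta_x$.

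**Definition 3.1 (Past and future spaces).** For $z\in[\lambda_0,2]$, equip
$$
E_x^-=\operatorname{span}\{u_{x,i}:i\le t\},\qquad E_x^+=\operatorname{span}\{u_{x,i}:i\ge t\}
$$
with the inner product $\langle f,g\rangle_z=\langle f,R_zg\rangle$. If a monotone path joins $x$ to $y$ in layer $s>t$, let $\Phi_{ts}$ be the orthogonal projection of $E_y^+$ to $E_x^-$. Let $\Phi_{st}=\Phi_{ts}^*$ be the projection in the opposite direction.

The inner product is positive definite because $\langle f,R_zf\rangle\ge\|f\|^2/3$. In the bases $u_{x,i}$, the Gram matrices and projections depend only on the layers, so we also write $E_t^\pm$. They are continuous in $z$ by lemma 2.4. The singular values of $\Phi_{ts}$ are the canonical correlations between the past of $x$ and the future of $y$ in a field with covariance $R_z$.

Consider a geodesic from $x$ to $y\ne x$ whose runs begin and end in the layers $t_0,\dots,t_m$. Its *outer space* at $y$ is $E_y^+$ if the last step is forward, and $E_y^-$ otherwise. The outer space at $x$ is defined by reversing the geodesic. The product
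$$
\Phi[x,y]=\Phi_{t_0t_1}\cdots\Phi_{t_{m-1}t_m}
$$
maps the outer space at $y$ to the outer space at $x$.

**Lemma 3.2.** *The maps $\Phi_{ts}$ and $\Phi_{st}$ have nonnegative matrices in the bases $u_{x,i}$. For $g$ in the outer space at $y$,*
$$
(R_zg)(x)=\langle\delta_x,\Phi[x,y]g\rangle_z .
$$
*Moreover, $\|\Phi[x,y]\|\le C\,R_z(x,y)$, with $C$ independent of $x$ and $y$.*

Put
$$
n_k=(d-1)d^{k-1},\qquad c_k=\theta^k\eta^{k-1},
$$
and define the upper triangular block matrix
$$
\boldsymbol\Phi_z(\theta,\eta)=\big(n_{s-t}\,c_{s-t}\,\Phi_{ts}\big)_{t<s}\ :\ \bigoplus_{s>1}E_s^+\longrightarrow\bigoplus_{t<M}E_t^- .
$$
Both spaces have dimension $M(M-1)/2$. This definition makes sense for all real $\theta>0$.

**Theorem 3.3 (Threshold of a coupling).** *For every coupling $H$, the equation*
$$
\|\boldsymbol\Phi_{\lambda_0}(\theta,\eta)\|=1
$$
*has a unique positive solution $\theta_c(H,\eta)$. The operator $\mathbf C_H$ detects if $\theta>\theta_c(H,\eta)$ and fails if $\theta<\theta_c(H,\eta)$.*

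*Proof.* Let
$$
\mathbf D_z=\begin{pmatrix}0&\boldsymbol\Phi_z\\ \boldsymbol\Phi_z^*&0\end{pmatrix}
$$
be the self-adjoint dilation. Its matrix is nonnegative and nonzero, and its spectral radius is $\|\boldsymbol\Phi_z\|$. Multiplying $\theta$ by $q\ge1$ multiplies each entry by at least $q$. Hence $\|\boldsymbol\Phi_z\|$ increases strictly and continuously from $0$ to $\infty$ with $\theta$.

Fix layers $t_0,\dots,t_m$ whose differences alternate in sign, and put $k_j=|t_j-t_{j-1}|$. There are $\frac d{d-1}\prod_jn_{k_j}$ geodesics from $o_{t_0}$ with these runs. Each has weight $\prod_jc_{k_j}$ in (1). Let $\boldsymbol\delta$ be the vector whose component in every $E_t^\pm$ is the point mass at the base vertex. Lemma 3.2 gives
$$
\chi(z)=\sum_tR_z(o_t,o_t)+\frac d{d-1}\sum_{m\ge1}\langle\boldsymbol\delta,\mathbf D_z^m\boldsymbol\delta\rangle_z .
$$
Expanding $\mathbf D_z^m$ and using the norm bound in that lemma, we also obtain
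$$
\|\mathbf D_z\|^m=\|\mathbf D_z^m\|\le C\langle\boldsymbol\delta,\mathbf D_z^m\boldsymbol\delta\rangle_z\le C'\|\mathbf D_z\|^m .
$$
Consequently,
$$
\chi(z)<\infty\iff\|\boldsymbol\Phi_z\|<1,\qquad z\in[\lambda_0,2].\tag{3}
$$
If $\theta<\theta_c$, then $\chi(z)\le\chi(\lambda_0)<\infty$. If $\theta>\theta_c$, continuity gives some $z>\lambda_0$ with $\chi(z)=\infty$. Lemma 2.6 applies in both cases. ∎

### 3.2 A bound for all couplings

Let $\mathbf Z(\theta,\eta)=(n_{s-t}c_{s-t}^2)_{t<s}$ be the scalar upper triangular matrix with rows $t<M$ and columns $s>1$. Define $\theta_*(\eta)$ by $\|\mathbf Z(\theta_*,\eta)\|=1$. Counting runs as above shows that
$$
\sum_t\sum_y\big(\theta^{|o_t-y|}\eta^{\operatorname{st}(o_t,y)}\big)^2<\infty\iff\theta<\theta_*(\eta).\tag{4}
$$
Thus $\theta_*$ is the Kesten–Stigum bound of $\mathbb T$. The diagonal entries of $\mathbf Z$ give $\theta_*\le(d-1)^{-1/2}<1$.

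**Theorem 3.4 (Two-snapshot barrier).** *For every $M$ and every coupling,*
$$
\theta_c(H,\eta)\ \ge\ \theta_*(\eta)\ >\ (d-1+d\eta^2)^{-1/2}.
$$
*The middle term converges to the right-hand side as $M\to\infty$.*

*Proof.* Put $\mathbf Q_z=(n_{s-t}\,\Phi_{ts}\otimes\Phi_{ts})_{t<s}$. By lemma 3.2, the $m$th power of its dilation has norm at most
$$
C\sum_t\ \sum_{y:\ [o_t,y]\text{ has }m\text{ runs}}R_z(o_t,y)^2 ,
$$
where $[o_t,y]$ is the geodesic. For $z>\lambda_0$, this tends to zero because $R_z\delta_{o_t}\in\ell^2(\mathbb T)$. Hence $\|\mathbf Q_z\|<1$, and by continuity $\|\mathbf Q_{\lambda_0}\|\le1$.

Now take $z=\lambda_0$. Write unit vectors in the two direct sums as $f=(\alpha_tf_t)$ and $g=(\beta_sg_s)$, where $f_t,g_s$ are unit vectors and $\alpha_t,\beta_s\ge0$. Put $\tau_{ts}=\langle f_t,\Phi_{ts}g_s\rangle_z$. Cauchy–Schwarz gives
$$
\begin{aligned}
\langle f,\boldsymbol\Phi g\rangle_z&=\sum_{t<s}\alpha_t\beta_sn_{s-t}c_{s-t}\tau_{ts}\\
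&\le\Big(\sum_{t<s}\alpha_t\beta_sn_{s-t}c_{s-t}^2\Big)^{1/2}\Big(\sum_{t<s}\alpha_t\beta_sn_{s-t}\tau_{ts}^2\Big)^{1/2}
\le\|\mathbf Z\|^{1/2}\|\mathbf Q\|^{1/2}.
\end{aligned}\tag{5}
$$
In the last step, $\mathbf Q$ is tested against the unit vectors $(\alpha_tf_t\otimes f_t)$ and $(\beta_sg_s\otimes g_s)$. Therefore $\theta_c\ge\theta_*$.

The series $\sum_{k\ge1}n_kc_k^2$ equals one exactly when $\theta^2=(d-1+d\eta^2)^{-1}$. At this value, all row and column sums of $\mathbf Z$ are less than one, which proves the strict inequality. Testing $\mathbf Z$ against constant vectors shows that its norm converges to the series as $M\to\infty$. ∎

**Continuation of example 2.7.** For $\eta=1$, the union of two snapshots has threshold $(2d-1)^{-1/2}$. By theorem 3.4, no coupling of any number of snapshots matches this value.

## 4 Optimal couplings

### 4.1 Drifting communities

To compare ranges of coupling without boundary effects, we take time to be periodic in this subsection. Thus $t\in\mathbb Z/M\mathbb Z$ with $M\ge3$, and $\mathbb E_p[\ell_t\ell_{t+1}]=\eta$ for every $t$. Given weights
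$$
w_1\ge w_2\ge\dots\ge w_r>0,
$$
put $a_k=w_k/(2\sum_jw_j)$ for $k\le r$ and $a_k=0$ for $k>r$. Define
$$
(\mathbf C_wf)_t=\sum_{k=1}^ra_k\big(S_t\cdots S_{t+k-1}f_{t+k}+S_{t-1}\cdots S_{t-k}f_{t-k}\big).
$$
These are the rows of $\mathbf C_H$ in the interior of a long network whose weights depend only on the lag. The Gaussian weights $w_k=e^{-\alpha k^2}$ of [1], truncated at any $r$, are an example. The construction differs from the cyclic coupling of [1], which reaches the last snapshot from the first through the intermediate ones.

The tree $\mathbb T$ is now $2d$-regular, and $P(x,y)=a_kd^{-k}$ across a monotone path of length $k$. Lemmas 2.4–2.6 hold with the same proofs and with $\pi_t=1/M$. The kernel $P$ is also invariant under automorphisms that shift or reverse time. Hence $R_z(x,y)$ depends only on the sequence of straight vertices and turns between $x$ and $y$.

**Lemma 4.1 (Straightening).** *Let $r\ge2$. There is $\kappa=\kappa(d,w)>1$ such that, for every $z\in(\lambda_0,2]$, replacing one turn in this sequence by a straight vertex multiplies $R_z(x,y)$ by at least $\kappa$.*

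The proof is a reflection argument of the kind used for ferromagnetic correlation inequalities [15].

**Theorem 4.2 (Long-range coupling raises the threshold).** *Put*
$$
\Theta(\kappa)=\frac{\sqrt{d-1+d\kappa^2}}{d-1+d\kappa\eta}.
$$

1. *If $r=1$, then $\mathbf C_w$ detects for $\theta>\Theta(1)$ and fails for $\theta<\Theta(1)$.*
2. *If $r\ge2$, then $\mathbf C_w$ fails for all $\theta<\Theta(\kappa)$, where $\kappa$ is as in lemma 4.1. For every $\eta\in(0,1]$, we have $\Theta(\kappa)>\Theta(1)$.*

*Proof.* Fix a vertex $o$. Encode a geodesic of length $n$ from $o$ by $\omega\in\{0,1\}^{n-1}$, with $1$ marking a straight vertex. The number of geodesics with code $\omega$ is
$$
2d\cdot d^{|\omega|}(d-1)^{n-1-|\omega|},\qquad|\omega|=\sum_i\omega_i .
$$
If $r=1$, then (2) holds with $D=2d$, and
$$
\chi(z)=M R_z(o,o)\Big(1+2d\sum_{n\ge1}(\theta F_z)^n(d-1+d\eta)^{n-1}\Big).
$$
Lemma 2.6 gives the first assertion.

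Let $r\ge2$ and $z\in(\lambda_0,2]$. Write $R_z(o,y)=\kappa^{|\omega|}g(\omega)$. By lemma 4.1, $g$ is nondecreasing in every coordinate. Put $V=d-1+d\kappa^2$, and let the $\omega_i$ be independent with $\mathbb P(\omega_i=1)=d\kappa^2/V$. Then
$$
\sum_{|o-y|=n}R_z(o,y)^2=2d\,V^{n-1}\,\mathbb E[g^2]
$$
and
$$
\sum_{|o-y|=n}R_z(o,y)\eta^{\operatorname{st}(o,y)}=2d\,V^{n-1}\,\mathbb E\big[g\cdot(\eta/\kappa)^{|\omega|}\big].
$$
Harris's inequality [16] states that a nondecreasing and a nonincreasing function of independent bits have nonpositive covariance. Since $\eta<\kappa$, the last expectation is at most
$$
\mathbb E[g^2]^{1/2}\Big(\frac{d-1+d\kappa\eta}{V}\Big)^{n-1}.
$$
It follows that
$$
\sum_{|o-y|=n}R_z(o,y)\eta^{\operatorname{st}(o,y)}\le\sqrt{2d}\,\|R_z\delta_o\|\,\Theta(\kappa)^{-(n-1)} .
$$
For $\theta<\Theta(\kappa)$, summation gives $\chi(z)\le C\|R_z\delta_o\|$. By lemma 2.4,
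$$
\|R_z\delta_o\|^2\le\frac{R_z(o,o)}{z-\lambda_0}\le\frac C{z-\lambda_0}.
$$
Thus $(z-\lambda_0)\chi(z)\to0$, and the operator fails. Finally, $\Theta'(\kappa)$ has the sign of $\kappa-\eta$, so $\Theta(\kappa)>\Theta(1)$. ∎

**Remark 4.3.** The minimum of $\Theta$ is $\Theta(\eta)=(d-1+d\eta^2)^{-1/2}$, the bound in theorem 3.4. For $\eta<1$, the best of these couplings therefore stays strictly above that bound. If
$$
d-1+d\eta<\sqrt{(d-1)(2d-1)},
$$
all of them are worse than clustering each snapshot separately, which has threshold $(d-1)^{-1/2}$. For large $d$, this condition becomes $\eta<\sqrt2-1$.

### 4.2 Persistent communities

We return to the time interval and to arbitrary couplings. Put
$$
\gamma=\frac{\theta_*(1)^{-2}-1}{d},\qquad\Delta_1=\Delta_M=1+\gamma,\qquad\Delta_t=2+\gamma\quad(1<t<M).
$$
By the Perron–Frobenius theorem, there are a unique $\Lambda>0$ and a positive vector $(y_t)$, unique up to scaling, with
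$$
y_{t-1}+y_{t+1}=\Lambda\Delta_ty_t,\qquad y_0=y_{M+1}=0 .
$$
Let $H^*$ be the consecutive coupling with $w_{t,t+1}=y_ty_{t+1}$. It has $r_t=\Lambda\Delta_ty_t^2$, and hence
$$
a_{t,t+1}=\Lambda^{-1}(\Delta_t\Delta_{t+1})^{-1/2}.\tag{6}
$$

**Lemma 4.4.** *For $H=H^*$, there is $c>0$ such that $R_{\lambda_0}(x,y)\ge c\,\theta_*(1)^{|x-y|}$ for all $x,y\in\mathbb T$.*

**Theorem 4.5 (The optimal coupling).** *Let $M\ge3$. Then $\theta_c(H,\eta)=\theta_*(\eta)$ if and only if $\eta=1$ and $H=H^*$. In particular, for persistent communities, $H^*$ has a strictly smaller threshold than every other coupling.*

*Proof.* Suppose first that $\eta=1$ and $H=H^*$. At $\theta=\theta_*(1)$, lemma 4.4 and (4) give $\chi(\lambda_0)=\infty$. By (3), $\theta_c\le\theta_*$, and theorem 3.4 gives equality.

Conversely, suppose that $\theta=\theta_c(H,\eta)=\theta_*(\eta)$, and work at $z=\lambda_0$. The dilation $\mathbf D_z$ has an eigenvector $(f,g)$ with eigenvalue one and nonnegative coordinates. Its two parts have equal norms, which we take to be one. Equality then holds throughout (5).

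The vectors $\alpha,\beta$ are top singular vectors of $\mathbf Z$. They are strictly positive, because the first row and last column of $\mathbf Z$ are positive. Equality in Cauchy–Schwarz gives $\tau_{ts}=c_{s-t}$. Equality in the bound by $\|\mathbf Q\|\le 1$ gives
$$
\sum_{s>t}n_{s-t}\beta_s\,(\Phi_{ts}g_s)\otimes(\Phi_{ts}g_s)=\alpha_t\,f_t\otimes f_t .
$$
Pairing with $e\otimes e$ for $e\perp f_t$ shows that every $\Phi_{ts}g_s$ is parallel to $f_t$. The same argument applies to the adjoint. Hence
$$
\Phi_{ts}g_s=c_{s-t}f_t,\qquad\Phi_{st}f_t=c_{s-t}g_s\qquad(t<s).
$$

Put $\psi_t^+=\langle\delta,f_t\rangle_z>0$ and $\psi_s^-=\langle\delta,g_s\rangle_z>0$. Take $x,y$ with $|x-y|>M$. Place the appropriate vector $f_s$ or $g_s$ in the outer space at $y$, and let $K$ be its image under $R_{\lambda_0}$. Then $PK(x)=\lambda_0K(x)$. If $v$ lies in layer $i$ and in the same branch at $y$ as $x$, lemma 3.2 gives
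$$
K(v)=\theta^{|v-y|}\eta^{\operatorname{st}(v,y)}\psi_i^\pm .\tag{7}
$$
The sign is $+$ if the first step from $v$ toward $y$ is forward, and $-$ otherwise.

Fix $t<u<M$ and $x$ in layer $t$. Compare two choices of $y$: the first run from $x$ ends in layer $u$ in case A, and in layer $u+1$ in case B. We may assume that both runs contain the same vertex $x_u$ of layer $u$. Normalize $K$ so that $K(x)=\psi_t^+$ in both cases.

By (7), the terms of $PK(x)$ agree except at $x_u$ and at vertices reached from $x_u$ by moving forward. Remove the common factor $\theta^{-(u-t)}\eta^{-(u-t-1)}$. The remaining values, averaged over each layer, are as follows.

| | at $x_u$ | in layer $s>u$ |
|---|---|---|
| A | $\psi_u^-$ | $(\theta\eta)^{s-u}\psi_s^-$ |
| B | $\psi_u^+/\eta$ | $(\theta\eta)^{s-u}\psi_s^-\cdot\eta^{-2}\big(1-\frac1d+\frac1{d\theta^2}\big)$ |

In case B, the fraction $1/d$ accounts for the vertices reached through the next vertex of the geodesic. Subtracting the two equations $PK(x)=\lambda_0\psi_t^+$ yields
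$$
a_{tu}\Big(\psi_u^--\frac{\psi_u^+}\eta\Big)=\Big[\eta^{-2}\Big(1-\frac1d+\frac1{d\theta^2}\Big)-1\Big]\sum_{s>u}a_{ts}(\theta\eta)^{s-u}\psi_s^- .\tag{8}
$$
The bracket is positive because $\theta<1$.

Let $1<u<M$. Connectedness provides $t<u\le s$ with $a_{ts}>0$. By (8), $\psi_u^-\ge\psi_u^+/\eta$, and the inequality is strict if some $a_{ts}>0$ has $t<u<s$. Exchanging forward and backward gives $\psi_u^+\ge\psi_u^-/\eta$. Therefore $\eta=1$, $\psi_u^+=\psi_u^-=:\psi_u$, and no coupling crosses $u$. Thus $H$ is consecutive.

Set $\psi_1=\psi_1^+$ and $\psi_M=\psi_M^-$. If the first step from $x$ toward $y$ goes from layer $t$ to layer $t'$, the equation $PK(x)=\lambda_0K(x)$ becomes
$$
\lambda_0\psi_t=\theta\sum_{|s-t|=1}a_{ts}\psi_s+\theta\gamma\,a_{tt'}\psi_{t'} .
$$
This holds for each adjacent layer $t'$. Hence $a_{t,t+1}\psi_t\psi_{t+1}$ is independent of $t$, and $\psi_t^2$ is proportional to $\Delta_t$. So $(a_{ts})$ is proportional to the matrix in (6). For every coupling, $(a_{ts})$ has Perron eigenvalue one and Perron vector $(\sqrt{r_t})$. These facts determine $H$, so $H=H^*$. ∎

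**Example 4.6.** The recursion is solved by $y_t=\cos\big((t-\frac{M+1}2)\phi\big)$ for $1\le t\le M$, where $\phi\in(0,\frac\pi{M+1})$ satisfies
$$
(2+\gamma)\cos\tfrac{(M+1)\phi}2=2\cos\phi\,\cos\tfrac{(M-1)\phi}2 .
$$
For $M=3$, the two weights are equal, and the optimal threshold is $((d-1)(2d-1))^{-1/4}$. For $M\ge4$, we have $y_1<y_3$, so the uniform weights of [2] are not optimal. As $M\to\infty$, we have $M\phi\to\pi$, and the optimal weights approach the window $w_{t,t+1}=\sin^2(\pi t/M)$.

### 4.3 Lazy walks

The barrier in theorem 3.4 arises because the walker must leave its node at every time step. Self-loops, used as a regularization in [2], change this. Let $\mathbf C_H^\varepsilon$ be the operator obtained by replacing each $S_t$ with $(1-\varepsilon)I+\varepsilon S_t$.

**Theorem 4.7.** *Let $\eta=1$, and let $H$ be the consecutive coupling with equal weights. If $((M-1)d-1)\theta^2>1$, then $\mathbf C_H^\varepsilon$ detects for every sufficiently small fixed $\varepsilon>0$.*

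*Proof.* We have $\mathbf C_H^\varepsilon=(1-\varepsilon)H\otimes I+\varepsilon\mathbf C_H$. Its eigenvectors, in decreasing order of eigenvalue, are those of
$$
Y=\Big(2I-\mathbf C_H+\tfrac{1-\varepsilon}\varepsilon(I-H\otimes I)\Big)^{-1}.
$$
The kernel of $I-H\otimes I$ consists of the time-independent observables and contains $\sigma$. The compression of $\mathbf C_H$ to this kernel is $\bar S=\frac1{M-1}\sum_{t<M}S_t$. On the orthogonal complement, $I-H\otimes I$ is bounded below independently of $N$. Block inversion therefore gives
$$
\|Y-Y_0\|\le C\varepsilon,\qquad Y_0=(2I-\bar S)^{-1}\oplus0,
$$
uniformly in $N$.

By example 2.7 and the proof of lemma 2.6, there are $0<q_1<q_2<q_3$ and $c>0$ with two properties. The expected number of eigenvalues of $Y_0$ above $q_1$ is bounded. With probability tending to one, $f=\mathbf 1_{[q_3,\infty)}(Y_0)\sigma$ has norm at least $c$.

For small $\varepsilon$, Weyl's inequality bounds the expected number of eigenvalues of $Y$ above $q_2$. The Davis–Kahan inequality [17] gives
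$$
\|\mathbf 1_{(-\infty,q_2]}(Y)f\|_\nu\le\frac{\|Y-Y_0\|}{q_3-q_2}\,\|f\|_\nu .
$$
Since $\|f\|_\nu^2=\langle\sigma,f\rangle_\nu$, we obtain $\|\mathbf 1_{(q_2,\infty)}(Y)\sigma\|_\nu\ge c-C'\varepsilon$. This proves detection. ∎

## 5 Conclusion

We determined the detectability threshold of the spatio-temporal random walk for every coupling in a bounded-degree dynamic block model. In both settings where we compared couplings, the optimum links only consecutive snapshots. For persistent communities, it is waiting that allows the threshold to tend to zero as snapshots accumulate.

These results do not contradict the experiments of [1]. Those concern dense networks with clearly visible communities, where long-range coupling helps to produce eigenvectors that are consistent over time. Our results show that this benefit does not extend to detecting weaker communities.

The analysis is limited to regular snapshots and two communities of equal size. Above the threshold, we locate the signal in a bounded number of leading eigenvectors, but do not prove that it lies in the first. For $\eta<1$, the comparison with consecutive coupling uses periodic time and nonincreasing weights. It remains open whether, on an interval, every coupling is matched by a consecutive one, and whether lazy walks can reach the threshold of [3] for drifting labels.

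## A Proofs of the lemmas

For $B\subset\mathbb T$, we write $P_B$ for the restriction of $P$ to $B\times B$. For $z>\lambda_0$, the operator $(z-P_B)^{-1}$ is bounded and has nonnegative entries.

**Proof of lemma 2.4.** Every edge of $\mathbb T$ lies on a monotone path through all layers, on which $P$ defines a connected graph. Hence $P$ is irreducible. In periodic time, irreducibility follows from $w_1>0$. Iterating $zR_z=I+PR_z$ gives
$$
R_z(x',y)\ge z^{-n}P^n(x',x)R_z(x,y).
$$
There are finitely many types of adjacent pairs, so the second inequality of the lemma follows.

Finiteness at the spectral radius is a standard feature of nonamenable graphs [14], and we give a direct argument. Let $z\in(\lambda_0,2]$, and let $x,y$ lie in layer $1$ with a common neighbor in layer $2$. Put $g=R_z(x,x)=R_z(y,y)$ and $F=R_z(x,y)/g$. Decomposing paths at their first visit to $v'$ gives
$$
R_z(v,v'')\ge\frac{R_z(v,v')R_z(v',v'')}{R_z(v',v')}.
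$$
At least $(d-1)^{2n}$ geodesics of length $2n$ from $x$ alternate between layers $1$ and $2$. At each of their endpoints, $R_z(x,\cdot)\ge gF^n$. Square summability forces $F\le1/(d-1)\le1/2$.

The inverse of the restriction of $R_z$ to $\{x,y\}$ has off-diagonal entry $-F/(g(1-F^2))$. By the Schur complement formula, this entry also equals $-b_z$. Here $b_z$ sums $z^{-(n-1)}\prod_iP(v_{i-1},v_i)$ over paths $v_0=x,\dots,v_n=y$ with no intermediate visit to $x$ or $y$. Since $b_z\ge b_2>0$, we get $g\le1/b_2$.

The second inequality of the lemma now bounds the diagonal entries in all layers. Positive definiteness bounds the other entries. Monotone convergence extends everything to $z=\lambda_0$. ∎

**Proof of lemma 2.5.** Each community has $n=dN/2$ half-edges. A snapshot contains $b_0=(1-\theta)n/2$ crossing pairs and $b_1=(1+\theta)n/4$ pairs inside each community. Prescribe disjoint pairs, of which $e_0$ cross and $e_+,e_-$ lie inside the two communities. By exchangeability of half-edges within communities, the probability that all are present is
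$$
\frac{2^{e_++e_-}(b_1)_{e_+}(b_1)_{e_-}(b_0)_{e_0}}{(n)_{2e_++e_0}\,(n)_{2e_-+e_0}},\tag{9}
$$
where $(\cdot)_j$ is the falling factorial.

*Local limit.* Explore a ball of fixed radius around a uniform node in the union of the snapshots. By (9), a fresh half-edge of snapshot $u$ at a node with history $\ell$ leads to a new node with history $\ell'$ with probability
$$
p(\ell')(1+\theta\ell_u\ell'_u)+O(1/N).
$$
It leads to a node already seen with probability $O(1/N)$. Thus the ball converges to a tree carrying a Markov field of histories, with
$$
\mathbb E[\ell'_{u'}\mid\ell]=\theta\,\ell_u\,\mathbb E_p[\ell_u\ell_{u'}].\tag{10}
$$
Two independent roots give independent limits, so empirical averages of local quantities converge in probability.

A nonbacktracking path in the space–time graph projects to a nonbacktracking path in this union. Indeed, it uses two different edges of one snapshot at a turn, and edges of consecutive snapshots at a straight vertex. Hence the local limit of the space–time graph is $\mathbb T$.

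By (10), the limiting correlation $\varphi(x,y)$ of the labels at $x$ and $y$ has a factor $\theta$ for each edge and $\eta$ for each straight vertex. Each endpoint contributes a further factor $1$ or $\eta$. Thus
$$
\eta^2\le\frac{\varphi(x,y)}{\theta^{|x-y|}\eta^{\operatorname{st}(x,y)}}\le1 .
$$
The limiting moments of the eigenvalue distribution are $M^{-1}\sum_tP^j(o_t,o_t)$. This proves statement 1, since every vertex is equivalent to some $o_t$. Writing $s(y)$ for the layer of $y$, we also obtain
$$
m_j(\sigma)=\sum_t\sum_y\sqrt{\pi_t\pi_{s(y)}}\,P^j(o_t,y)\,\varphi(o_t,y).
$$
For $\sigma^{(t)}$, only the terms starting and ending in layer $t$ remain. All spectral measures lie on $[-1,1]$, so statement 2 follows.

*Outliers.* We follow the method of [9]. Let $h$ be a polynomial of degree at most $q\ge1$, with supremum norm $\|h\|$ on $[-1,1]$. Then $\operatorname{Tr}h(\mathbf C_H)$ is a linear combination of traces of words of length at most $L=O(q)$ in the $A_t$, with coefficients independent of $N$.

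Expand each trace into closed sequences of pairs of half-edges. Group these by the coincidences among their nodes, the histories of those nodes, and the indices of the half-edges at each node. A group with $v_\ell$ nodes of history $\ell$ has $\prod_\ell(p(\ell)N)_{v_\ell}$ members. Its probability is zero or a product of expressions (9).

For $N\ge4L$, the quantity $(MN)^{-1}\mathbb E\operatorname{Tr}h(\mathbf C_H)$ is therefore a polynomial in $N$ divided by $((dN/2)_{2L})^{2M}$. It is bounded by $\|h\|$, so the degree of the numerator is at most $J=4ML$. We can consequently write it as $\Psi(1/N)$, where
$$
\Psi=\frac{f}{g},\qquad\deg f\le J,\qquad g(x)=\prod_{j<2L}(1-2jx/d)^{2M}.
$$
The local limit gives $\Psi(0)=\int h\,d\varrho_0$.

Choose an admissible $N_1$ of order $q^2$, with a sufficiently large constant, and put $\delta=1/N_1$. On $[0,\delta]$, we have $1/2\le g\le1$ and $|g'|\le Cq^2$. The admissible points $1/N$ in this interval have gaps at most $N_0\delta^2$, and $|f|\le\|h\|$ at these points. Markov's polynomial inequality states that
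$$
\sup_{[0,\delta]}|f'|\le\frac{2J^2}{\delta}\sup_{[0,\delta]}|f| .
$$
Taking $N_1\ge4N_0J^2$ gives $\sup|f|\le2\|h\|$, and hence $\sup|\Psi'|\le Cq^4\|h\|$. Therefore
$$
\Big|\mathbb E\operatorname{Tr}h(\mathbf C_H)-MN\int h\,d\varrho_0\Big|\le Cq^4\|h\|\tag{11}
$$
for $N\ge N_1$. For $N<N_1$, the same bound is immediate.

Choose a smooth nonnegative function that vanishes on $[-1,\lambda_0]$ and equals one on $[\lambda_0+\varepsilon,1]$. Its Chebyshev coefficients are $O(q^{-6})$. Summing (11) over its Chebyshev expansion proves statement 3. ∎

**Proof of lemma 2.6.** Suppose that $\chi(z)=\infty$ with $z>\lambda_0$. By lemma 2.5, the support of $\varrho_\sigma$ contains a point of modulus at least $z$. Its largest modulus is attained on the positive side, since otherwise large odd moments would be negative. Hence $\varrho_\sigma((\lambda_0+\varepsilon,\infty))>0$ for some $\varepsilon>0$.

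With probability tending to one, the eigenvectors above $\lambda_0+\varepsilon$ thus carry a fixed positive part of $\sigma$. Their number has bounded expectation, and $\sigma$ lies in the spatial subspace. Markov's inequality gives detection.

Suppose instead that $(z-\lambda_0)\chi(z)\to0$, and let $\xi=\sigma^{(t)}$. Keeping only the even moments gives
$$
\chi(z)\ge\varrho_\xi([\lambda_0,1])\,\frac z{z^2-\lambda_0^2}.
$$
Thus $\varrho_\xi([\lambda_0,1])=0$. For each $\varepsilon>0$, a positive proportion of the eigenvalues exceeds $\lambda_0-\varepsilon$ with probability tending to one. Only $M$ eigenvalues are not spatial. For $k=o(N)$, it follows that
$$
\|\Pi_k\xi\|_\nu^2\le\varrho_\xi([\lambda_0-\varepsilon,1])+o_{\mathbb P}(1).
$$
Letting $\varepsilon\downarrow0$ proves failure. ∎

**Proof of lemma 3.2.** By continuity, we may assume $z>\lambda_0$. First consider a single forward run from $x$ to $y$, with layers $t<s$. Let $B$ be the branch at $x$ containing $y$. Every $g\in E_y^+$ is supported in $B$. Put
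$$
k=(z-P_B)^{-1}g,\qquad\alpha=(Pk)\mathbf 1_{B^c},
$$
where $k$ is extended by zero. Then $(z-P)k=g-\alpha$, so $R_zg=R_z\alpha$ outside $B$.

A monotone path that leaves $B$ does so backward through $x$. For each $v\in B$, the restriction of $P(v,\cdot)$ to $B^c$ is therefore a nonnegative combination of the $u_{x,i}$ with $i\le t$. Hence $\alpha\in E_x^-$, with nonnegative coordinates if $g\ge0$. Since $E_x^-$ is supported outside $B$, the vector $g-\alpha$ is orthogonal to it for $\langle\cdot,\cdot\rangle_z$. Thus $\alpha=\Phi_{ts}g$. Backward runs are treated in the same way.

For a general geodesic, apply this to the runs in reverse order. At a turn, the outer spaces of the two runs coincide. The branches containing $y$ are nested, so
$$
R_zg=R_z\Phi[x,y]g
$$
outside the branch at $x$ containing $y$. Evaluation at $x$ gives the stated identity.

For basis vectors of the two outer spaces, we also obtain
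$$
\langle u_{x,i},\Phi[x,y]u_{y,j}\rangle_z=\langle u_{x,i},R_zu_{y,j}\rangle\le C\,R_z(x,y)
$$
by lemma 2.4. These entries are nonnegative, and the Gram matrices have bounded inverses. The norm bound follows. ∎

**Proof of lemma 4.1.** Let the geodesic from $o$ to $y$ have a turn at $x$. By time reversal, we may assume that $o$ and $y$ lie in two different branches at $x$ that begin with a backward step. Let $\Omega$ be the union of all $d$ such branches. Let $\iota$ be a time-reversing involutive automorphism fixing $x$. The geodesic from $o$ to $\iota y$ has the same sequence of turns, except that it is straight at $x$. We must show that
$$
R_z(o,\iota y)\ge\kappa R_z(o,y).
$$
All constants below depend only on $d$ and $w$.

Let $L_i$ be the set of $d^i$ vertices reached from $x$ by $i\ge1$ backward steps. For $v,v'\in\Omega$, put $\Gamma(v,v')=P(v,\iota v')$. This equals $a_{i+j}d^{-i-j}$ on $L_i\times L_j$ and vanishes elsewhere. Functions that are antisymmetric under $\iota$ are determined by their values on $\Omega$, and $P$ acts on them as $P_\Omega-\Gamma$. Hence $\|P_\Omega-\Gamma\|\le\lambda_0$.

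Put $k=(z-P_\Omega)^{-1}\delta_y\ge0$. It is supported on the branch of $y$, so $k(o)=0$. On $\Omega$, define
$$
U=R_z\delta_{\iota y}-R_z\delta_y+k,\qquad W=R_z\delta_y-k .
$$
Then
$$
(z-P_\Omega+\Gamma)U=\Gamma k,\qquad W=R_z\big((Pk)\mathbf 1_{\Omega^c}\big).\tag{12}
$$
It suffices to prove $U\ge\varepsilon W$ for a constant $\varepsilon>0$, since evaluation at $o$ then gives $\kappa=1+\varepsilon$.

*An upper bound for $W$.* Let $k_j$ be the mean of $k$ on $L_j$. The inequality $zk\ge P_\Omega k$ gives $zk_j\ge a_1k_{j+1}$, and hence $k_j\le Ck_1$ for $j\le r$. Only $L_1,\dots,L_r$ are connected to $\Omega^c$ by $P$. Thus $(Pk)\mathbf 1_{\Omega^c}$ has total mass at most $Ck_1$. By lemma 2.4, $W\le C'k_1$.

*A lower bound for $U$.* The function $\Gamma k$ is nonnegative and is at least $a_2k_1/d$ on $L_1$. It is invariant under the time-preserving automorphisms fixing $x$, which act transitively on each $L_i$.

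On such invariant functions, $\Gamma$ agrees with the following kernel $\Gamma'$. Put $\Gamma'(v,v')=a_{i+j}d^{-\max(i,j)}$ if $v\in L_i$ and $v'\in L_j$ are equal or joined by a monotone path, and put $\Gamma'(v,v')=0$ otherwise. Indeed, both kernels give total weight $a_{i+j}d^{-i}$ from $v\in L_i$ to $L_j$.

Because the $a_k$ are nonincreasing, $\Gamma'\le P_\Omega/d$ off the diagonal. Its diagonal entries are at most one. Therefore
$$
X=I+P_\Omega-\Gamma'
$$
is entrywise at least $P_\Omega/2$. It preserves invariant functions, and on them it equals $I+P_\Omega-\Gamma$ and has norm at most $1+\lambda_0$. By (12),
$$
U=\sum_{n\ge0}(z+1)^{-n-1}X^n\,\Gamma k .
$$
All terms are nonnegative. The term $n=i-1$ shows that $U\ge ck_1$ on $L_i$ for $1\le i\le r$, with $c>0$ because $a_1,a_2>0$.

*Comparison.* With $\varepsilon=c/C'$, the function $U-\varepsilon W$ is nonnegative on $L=L_1\cup\dots\cup L_r$. On $\Omega'=\Omega\setminus L$, the rows of $\Gamma$ vanish and $P$ has no connection to $\Omega^c$. Hence $(z-P_\Omega)(U-\varepsilon W)=0$ there. Since $U-\varepsilon W$ is square summable, its restriction to $\Omega'$ is obtained by applying $(z-P_{\Omega'})^{-1}$ to the nonnegative function $P((U-\varepsilon W)\mathbf 1_L)$. It is therefore nonnegative as well. ∎

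**Proof of lemma 4.4.** Write $\theta=\theta_*(1)$ and $z_*=\theta/\Lambda$. Regard $\Delta$ as a diagonal operator on $\mathbb T$, and let $A$ be the adjacency operator. By (6),
$$
z_*-P=\frac1{\Lambda d\theta}\,\Delta^{-1/2}\mathcal B\,\Delta^{-1/2},\qquad\mathcal B=I-\theta A+\theta^2(\deg-I).
$$
Here $\mathcal B$ is the Bethe Hessian of $\mathbb T$. Direct substitution gives $\mathcal B\,\theta^{|\cdot-x|}=(1-\theta^2)\delta_x$. Thus $k=\Delta^{1/2}\theta^{|\cdot-x|}$ is positive and satisfies $Pk\le z_*k$. The Schur test gives $z_*\ge\lambda_0$.

Put $\widetilde R=\Delta^{-1/2}R_{z_*}\Delta^{-1/2}$. For a directed edge $e=(x,x')$, set $F_e=\widetilde R(x',x)/\widetilde R(x,x)$. This depends only on the layers of $e$. Iterating $Pk\le z_*k$ until the first visit to $x$ gives
$$
k(x')\ge k(x)\,\frac{R_{z_*}(x',x)}{R_{z_*}(x,x)},
$$
that is, $F_e\le\theta$. Since $P$ only joins neighbors, $\widetilde R(y,x)/\widetilde R(x,x)$ is the product of the $F_e$ along the geodesic from $x$ to $y$.

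Let $B$ be the finite matrix that counts the nonbacktracking continuations of a directed edge by their types. It is irreducible, and its Perron eigenvalue is the growth rate of $\mathbb T$. By (4), this eigenvalue is $\theta^{-2}$. The equation $\mathcal B\widetilde R(\cdot,x)=0$ at $x'$ reads
$$
\theta-F_e=\theta F_e\sum_{e'}B_{ee'}(\theta-F_{e'}).
$$
Put $\zeta_e=\theta-F_e\ge0$. Then
$$
\zeta_e=\theta^2(B\zeta)_e-\theta\zeta_e(B\zeta)_e .
$$
Pairing with a positive left Perron vector of $B$ gives $\zeta_e(B\zeta)_e=0$ for every $e$. Since also $\zeta_e=\theta F_e(B\zeta)_e$, we conclude that $\zeta=0$. Therefore $R_{\lambda_0}(x,y)\ge R_{z_*}(x,y)\ge c\,\theta^{|x-y|}$. ∎
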